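# Optimal overshoot in output consensus of coupled passive agents with unknown control directions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study how much transient energy is unavoidable when $N$ physically coupled nonlinear passive agents with unknown control directions must reach output consensus. Gain magnitudes and the initial energy bound are normalized to one. Protocols are deterministic, causal and locally bounded, and they read outputs only. The overshoot is the worst-case peak of the total storage. Suppose the agents are divided among non-communicating control centres, with $n_*$ agents outside the two largest. We prove that the optimal overshoot $\gamma^*$ satisfies $\log_2\log_2\gamma^*=\Theta(n_*+\log N)$. It is exactly $2^N$ for one centre, at most $2^{O(N^6)}$ for two, and doubly exponential in $N$ for three equal centres. When every agent is its own centre, we determine $\gamma^*$ exactly and approach it by Nussbaum-type laws.

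## 1 Introduction

Passivity allows heterogeneous nonlinear agents to be synchronized with almost no model knowledge [1], provided each agent knows the sign of its input gain. The standard tool for an unknown sign is the Nussbaum gain [2]. It was applied to consensus with identical unknown directions in [3] and with nonidentical ones in [4]. Tang [5] then treated general passive agents by bounding the storage function of each agent separately.

As [5] notes, physical interconnection makes the problem harder; see also [6]. When agents exchange energy, only the total storage obeys a dissipation inequality, and one controller can supply the energy that another removes. Huang and coauthors [7, 8] handled several unknown signs in one inequality by giving the agents different Nussbaum functions. Other work covers switching graphs [9] and higher-order agents [10], and a recent survey is [11].

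These designs can have very large transients, and special gains have been proposed to reduce them [12]. Worst-case limits of adaptive control have been studied for single scalar plants [13, 14]. For networks with unknown directions, however, we know of no lower bound on the transient that holds for every protocol. It has therefore been unclear whether the transients are a defect of the method, and how much centralization would remove them.

We answer these questions for physically coupled passive agents, under the normalization and for the protocols of Section 3. The contributions are as follows.

- For every division of the agents among non-communicating control centres,
$$\max\{N,\,2^{cn_*}\}\le\log_2\gamma^*\le CN^6\,2^{n_*},$$
where $n_*$ counts the agents outside the two largest centres and $c,C>0$ are absolute constants. Two centres thus avoid a doubly exponential transient without exchanging any information, while three equal centres cannot. One centre gives exactly $2^N$.
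- For fully decentralized control and any set of possible sign patterns, we give an exact formula for $\gamma^*$. Laws of the form used in [5], with suitable agent-dependent gains, come arbitrarily close to it. Clocks, memory and switching logic bring no improvement.

Sections 2 and 3 contain preliminaries and the problem. The results are proved in Section 4, followed by examples and conclusions.

Notations: $e_i$ is the $i$th unit vector. A *pattern* is a vector with entries $\pm1$, and $d(\beta,\beta')$ is the Hamming distance. For a set $\mathcal B$ of patterns, $\mathcal B_I$ is the set of their restrictions to the index set $I$.

## 2 Preliminaries

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, with weight $a_{ij}>0$ if agent $i$ reads the output of agent $j\neq i$ and $a_{ij}=0$ otherwise. A *clique* is a nonempty set of agents that all read one another. Disjoint sets are *separated* if no edge joins two of them in either direction. A set is *independent* if its singletons are separated.

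Given weights $a_{i0}\ge0$ to a leader with output zero, put
$$\xi_i=\sum_j a_{ij}(y_i-y_j)+a_{i0}y_i .$$
We use two standard facts about Laplacians and M-matrices [15].

**(G1)** If $\mathcal G$ is strongly connected and all $a_{i0}=0$, there are $p_i>0$ with $\sum_ip_iy_i\xi_i=\frac12\sum_{i,j}p_ia_{ij}(y_i-y_j)^2$.

**(G2)** If there is a path from the leader to every agent, there are $p_i>0$ such that $\sum_ip_iy_i\xi_i$ is positive definite in $y$.

We also use two classical theorems. By Ramsey's theorem [16], if the $r$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $r$-element subsets of one colour. By Hoeffding's inequality [17], the mean of $n$ independent uniform signs exceeds $\epsilon$ in modulus with probability at most $2e^{-n\epsilon^2/2}$.

## 3 Problem Formulation

A *network* consists of $N\ge2$ agents
$$\dot x_i=f_i(x_i,u_i)+\varphi_i(x),\qquad y_i=h_i(x_i),\tag{1}$$
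with scalar $u_i,y_i$ and locally Lipschitz $f_i,\varphi_i,h_i$. We assume there are radially unbounded $C^1$ functions $V_i\ge0$ and constants $b_i\ne0$ with
$$\nabla V_i\cdot f_i\le b_iu_iy_i,\qquad \sum_i\nabla V_i\cdot\varphi_i\le0 .$$
Thus each agent is passive with an unknown direction, as in [5], and the coupling creates no energy. With $V=\sum_iV_i$ and $w_i(t)=\int_0^tu_iy_i\,\mathrm ds$, we have
$$0\le V(x(t))\le V(x(0))+\sum_ib_iw_i(t).\tag{2}$$

A *protocol* on $\mathcal G$ gives each agent a deterministic causal map from its own and its neighbours' continuous output signals to a measurable input $u_i$. We require *local boundedness*: for each $t$, one constant bounds all $|u_i|$ on $[0,t]$ for all output signals bounded by $1$. Clocks, unlimited memory, sampling and switching are allowed. Ideal differentiators and messages other than the outputs are excluded.

Let $\mathcal B\subseteq\{\pm1\}^N$ be nonempty. A protocol is *$\gamma$-safe* if, for every network with $b\in\mathcal B$ and every initial state with $V(x(0))\le1$, the closed loop has a solution on $[0,\infty)$, and every such solution satisfies
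$$\sup_tV(x(t))\le\gamma,\qquad y_i(t)-y_j(t)\to0\quad\text{for all }i,j .$$
The *optimal overshoot* $\gamma^*(\mathcal G,\mathcal B)$ is the infimum of all $\gamma$ for which a $\gamma$-safe protocol exists. We write $\gamma^*(\mathcal G)$ when $\mathcal B=\{\pm1\}^N$. If $\mathcal G$ is a union of separated cliques, we call them *control centres*, since each can act as a single controller.

**Remark 1.** The normalization tells the designer the values $|b_i|$ and a bound on the initial energy. The lower bounds therefore also hold without this knowledge. The numerical upper bounds refer to the normalized class.

**Remark 2.** As in [5], each agent measures its own output, and zero is an admissible consensus value. The protocols of Theorem 1 drive all outputs to zero, which is the leader-following goal of [5]. The lower bounds assume only $y_i-y_j\to0$.

## 4 Main Results

We first design protocols for control centres, then prove lower bounds, and finally solve the fully decentralized case.

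The designs use feedback $u_i=-s_iy_i$ with switched signs $s_i$. The *effort* of a clique $I$ over a time interval is $\int\sum_{i\in I}y_i^2\,\mathrm dt$. It bounds the change of $\sum_{i\in I}\beta_iw_i$ for every pattern $\beta$.

The basic operation of a clique is a *round*. Its data are numbers $R,\theta>0$, a nonempty list $\mathcal A\subseteq\{\pm1\}^I$, and positive integer weights $\mu_\beta$, $\beta\in\mathcal A$, with sum $W$. Let $X_\beta$ be the change of $\sum_{i\in I}\beta_iw_i$ since the round began. The pattern $\beta$ is *open* until $X_\beta$ first leaves $(-R,\theta R)$. It then closes, $X_\beta$ is frozen, and its *score* is $g(\beta)=X_\beta/R\in\{-1,\theta\}$. The clique uses
$$\chi_i=\sum_{\beta\text{ open}}\mu_\beta\beta_i,\qquad s_i=\begin{cases}\operatorname{sign}\chi_i,&\chi_i\ne0,\\ \beta^*_i,&\chi_i=0,\end{cases}$$
where $\beta^*$ is the first open pattern in a fixed order. The round ends when no pattern is open.

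**Lemma 1.** *During a round, $\sum_\beta\mu_\beta X_\beta\le0$ and the effort is at most $(3+\theta)WR$. If $\theta\le1$ and the round ends, then*
$$\sum_{\beta\in\mathcal A}\mu_\beta g(\beta)\le-\theta\min_{i\in I}\Big|\sum_{\beta\in\mathcal A}\mu_\beta\beta_i\Big|.\tag{3}$$

**Proof**: The sum $\Phi=\sum_\beta\mu_\beta X_\beta$ starts at zero, satisfies $\dot\Phi=-\sum_i|\chi_i|y_i^2$, and is at least $-WR$. The $\chi_i$ are integers, so the effort spent by agents while $\chi_i\ne0$ is at most $WR$.

While $\beta^*$ is unchanged, effort with $\chi_i=0$ lowers $X_{\beta^*}$ at unit rate, and other effort raises it at no more than unit rate. The net fall is at most $(1+\theta)R$, and $\beta^*$ takes at most $W$ values. Hence the effort with $\chi_i=0$ is at most $(1+\theta)WR+WR$.

If $\theta\le1$, no pattern closes before the effort reaches $\theta R$. The fall of $\Phi$ during this period gives (3). ∎

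**Theorem 1.** *(i) If $\mathcal G$ is complete, then $\gamma^*(\mathcal G)\le2^N$.*

*(ii) If $\mathcal G$ contains two disjoint cliques with $n_*$ agents outside them, then $\log_2\gamma^*(\mathcal G)\le CN^62^{n_*}$ for an absolute constant $C$.*

**Proof**: Both protocols switch finitely often, so it suffices to bound $V$ and the total effort. The solution is then global and bounded, and $y$ is uniformly continuous and square integrable. Barbalat's lemma gives $y\to0$.

For (i), run one round on all patterns with unit weights, $R>1$ and $\theta=2^N$. While the true pattern $b$ is open, (2) gives $X_b\ge-1$, and Lemma 1 gives $X_b\le(2^N-1)R$. So $b$ never closes, the effort is bounded, and $V\le2^NR$. Let $R\downarrow1$.

The proof of (ii) has four steps. Put
$$\eta=\frac1{36N},\quad\theta=1-\eta,\quad\ell=\frac{8N}{\eta^2},\quad M=12N^2\ell,\quad\bar W=290N^22^N,\quad K=\frac{10N\bar W}{\eta}.$$
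A *stage* of a clique consists of $12N^2$ blocks of $\ell$ rounds. We write $\bar g(\beta)$ for the mean score of $\beta$ in a block.

*Step 1: the first clique gives each of its patterns $\bar g\le-3\eta$ in some block of each stage.* It begins a stage with all its patterns on the list $\mathcal A$. At the start of a block it chooses a pattern $v$ maximizing $\sum_{\beta\in\mathcal A}(2N+v\cdot\beta)^2$. Throughout the block it uses the weights $\mu_\beta=2N+v\cdot\beta\in[N,3N]$.

Reversing $v_i$ cannot increase the maximized sum, so $v_i\sum_\beta\mu_\beta\beta_i\ge|\mathcal A|$ for every $i$. By (3),
$$\sum_{\beta\in\mathcal A}\mu_\beta\bar g(\beta)\le-|\mathcal A|/2 .$$
If a fraction $\phi$ of the list has $\bar g\le-3\eta$, the left side is at least $-3N|\mathcal A|(\phi+3\eta)$. Thus $\phi\ge1/(12N)$. These patterns are deleted at the end of the block. Since $2^N(1-\frac1{12N})^{12N^2}<1$, the list becomes empty within the stage. Any remaining rounds of the stage are skipped.

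*Step 2: the second clique gives each of its patterns $\bar g<2\eta$ in every block.* It always lists all its patterns. It sets $\nu_\beta=1$ at the start of each block and uses $\mu_\beta=\lceil\nu_\beta\rceil$. After each round it multiplies $\nu_\beta$ by $1+\eta g(\beta)$.

By (3), $\sum\nu_\beta g(\beta)\le\sum\mu_\beta g(\beta)+2^N\le2^N$. Hence $\sum\nu_\beta\le2^N(1+\eta\ell)$ throughout the block, where $\eta\ell=288N^2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain
$$\eta\ell\,\bar g(\beta)-\eta^2\ell\le N\ln2+\ln(1+288N^2)<8N=\eta^2\ell ,$$
as claimed. For both cliques, $W\le\bar W$ in every round.

*Step 3: the protocol.* List the patterns of the $n_*$ outside agents as $\beta^1,\dots,\beta^{2^{n_*}}$. The two cliques and the outside agents each pass through stages $p=1,\dots,2^{n_*}$ at their own pace, and afterwards apply zero input.

The rounds of a clique in stage $p$ have indices $m=(p-1)(M+1)+1,\dots,p(M+1)-1$, and round $m$ uses $R=K^m$. In stage $p$, an outside agent applies $u_i=-\beta^p_iy_i$ until its effort in that stage reaches $K^{p(M+1)}$. We regard this as a round of index $p(M+1)$.

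There are at most $N$ controllers. By Lemma 1, their combined effort in rounds of index below $m$ is at most
$$8N\bar WK^{m-1}<\eta K^m-1.\tag{4}$$

*Step 4: a round that is never completed.* Fix a time $t$ in the interval of existence. For the analysis only, continue all outputs after $t$ by continuous signals that are eventually $1$. On these signals every controller completes all its stages.

Take the stage $p$ in which $\beta^p$ is the true pattern of the outside agents. By Steps 1 and 2, in some block of this stage the mean scores of the true patterns of the two cliques sum to less than $-\eta$. In a round where either score is $\theta$, their sum is at least $-\eta$. Hence both scores are $-1$ in some round $m$ of stage $p$.

Let $t_1$ be the first time that one of these two patterns closes in round $m$, or an outside agent completes stage $p$. Until $t_1$, round $m$ of each clique contributes at most $\theta K^m$ to $\sum_ib_iw_i$. Stage $p$ of an outside agent contributes minus its effort. If $t_1\le t$, then (2) and (4) give, in the two cases,
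$$V(x(t_1))<\eta K^m+\theta K^m-K^m=0\quad\text{or}\quad V(x(t_1))<(\eta+2\theta)K^m-K^{m+1}<0 .$$
Both are impossible, so $t<t_1$.

It follows that $V(x(t))\le2K^m\le K^{2^{n_*}(M+1)}$, and that the effort up to $t$ is bounded independently of $t$. Finally, $\log_2K=O(N)$ and $M=O(N^5)$. ∎

**Remark 3.** The choice of $v$ is the extremal argument of Bang's lemma [18]. The voting rule and Step 2 adapt the weighted majority method [19]. Their combination replaces communication: one clique creates a small bias in a block unknown to the other, and the other ensures that it cancels such a bias in no block.

For the lower bounds, we fix a protocol and feed it prescribed outputs. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

A *pulse* on agent $j$ has a start time $\tau>0$, a tolerance, and a *window*, which is a bounded open interval containing $w_j(\tau)$. We set $y_j(t)=\psi(t-\tau)$ for $t\ge\tau$ and keep the other outputs at zero. If $w_j$ never leaves the window, the pulse is *endless*. Otherwise let $t^*$ be the exit time. The *outcome* is $+1$ or $-1$ according as the exit is at the upper or the lower end.

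After an exit we end the pulse by multiplying $y_j$ by $1-\psi((t-t^*)/h)$. By causality nothing changes up to $t^*$. By local boundedness we can fix $h>0$, depending only on $t^*$ and the tolerance, so that $w_j$ moves by at most the tolerance afterwards.

A *pulse train* is a finite sequence of pulses separated by gaps, of which only the last may be endless.

**Lemma 2.** *Let a protocol be $\gamma$-safe for $\mathcal B$, and let $b\in\mathcal B$ and $0<\delta<\frac12$. Suppose a pulse train satisfies*
$$E(t):=1-\delta+\sum_ib_iw_i(t)\ge\delta\quad\text{for all }t\ge0 .$$
*Then it has no endless pulse, and $\sup_tE(t)\le\gamma$.*

**Proof**: We build a network whose closed loop produces the train, denoted by $\bar y$. Define a smooth skew-symmetric matrix $\Omega(t)$ as follows. In a gap between pulses on agents $i$ and $j\ne i$, let $\Omega=\omega(t)(e_je_i^{\mathrm T}-e_ie_j^{\mathrm T})$, where $\omega$ is supported inside the gap and $\int\omega=\pi/2$. Elsewhere let $\Omega=0$.

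Put $p_*=\sqrt{2\delta/N}$. For $0<p\le p_*$, let $\tilde y(p)$ and $\tilde\Omega(p)$ be the values of $\bar y$ and $\Omega$ at time $\ln(p_*/p)$. They are constant near both ends of this interval, so they extend smoothly to $\mathbb R$. Choose a smooth $\rho$ with $\rho(z)=1/z$ for $z\ge\sqrt{2\delta}$. The agents are
$$\dot p_i=-p_i,\qquad\dot z_i=b_i\tilde y_i(p_i)\rho(z_i)u_i+\sum_j\tilde\Omega_{ij}(p_1)z_j,\qquad y_i=\tilde y_i(p_i)\rho(z_i)z_i .$$
This is a network (1) with $V_i=(p_i^2+z_i^2)/2$ and lossless coupling.

Start at $p_i(0)=p_*$ and $z(0)=\sqrt{2(1-\delta)}\,e_j$, where $j$ is the first agent pulsed (any agent if there is none). Then $V(x(0))=1$. Apply the inputs that the protocol produces from $\bar y$. During a pulse on agent $i$, the solution is $z=\sqrt{2E(t)}\,e_i$. In a gap, $\Omega$ rotates this vector to the next agent. Hence $y=\bar y$, and we have a closed-loop solution with $V\ge E$. An endless pulse would violate consensus. ∎

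A protocol might infer the signs from the lengths of the gaps. The next lemma removes this possibility. Ramsey's theorem was used in a related way for distributed algorithms in [20].

**Lemma 3.** *Let $I_1,\dots,I_q$ be separated groups. Fix a protocol, an integer $r\ge1$ and a tolerance. For each group, fix a rule that determines the window of its next pulse from the agent pulsed and the group's own past. Then there are times $\tau_1<\tau_2<\cdots$ and maps $\sigma_a$, from words of length at most $r$ over $I_a$ to $\{\pm1\}$, with the following property.*

*Pulse any sequence of agents of the groups at these times, with at most $r$ pulses per group, stopping at an endless pulse. Then each finite pulse ends before the next start time. If it is the $l$th pulse of group $a$, its outcome is $\sigma_a(j_1,\dots,j_l)$, where $j_1,\dots,j_l$ are the agents of that group pulsed so far.*

**Proof**: Choose candidate times recursively, starting from $1$. Given the first $p$, there are finitely many ways to give a single group at most $r$ pulses at some of these times. Take the next candidate later than the $p$th and later than the end of every finite pulse that occurs.

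Colour each set of $r$ candidates by the table of outcomes obtained at those times, for every group $a$ and every word in $I_a^r$. Record $+1$ for an endless pulse and for all later entries of that word. Ramsey's theorem gives an infinite set $\{\tau_p\}$ on which the table is constant.

The $l$th outcome depends only on the first $l$ times and letters, and any $l$ of the $\tau_p$ begin an $r$-element subset. This defines $\sigma_a$. By separation, pulses in other groups do not affect group $a$. ∎

In the applications below, a schedule is stopped at its first endless pulse, if there is one. The estimate $E\ge\delta$ will hold during that pulse as well, so Lemma 2 shows that none occurs.

**Theorem 2.** *(i) Every graph satisfies $\gamma^*(\mathcal G)\ge2^N$.*

*(ii) If $\mathcal G$ contains three separated sets of $n\ge1$ agents each, then $\log_2\log_2\gamma^*(\mathcal G)\ge c_0n$ for an absolute constant $c_0>0$.*

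**Proof**: Fix a $\gamma$-safe protocol. For (i), let $\delta<1/4$ and $E_0=1-\delta$. Pulse agents $j=1,\dots,N$ in turn, with window $|w_j|<E_{j-1}-2\delta$ and tolerance $\delta$. Let $b_j$ be the outcome, and let $E_j$ be the value of $E$ after the pulse. During the pulse $E\ge\delta$ for either sign of $b_j$, and afterwards $E_j\ge2E_{j-1}-3\delta$. Lemma 2 gives $\gamma\ge E_N\ge2^N(1-4\delta)$. Let $\delta\downarrow0$.

For (ii), we turn each group into a nearly fair gamble and couple the three gambles so that at least one always wins. Put
$$T=10^6,\quad\epsilon=\frac1{3T},\quad R_m=\frac12\Big(\frac32\Big)^{m-1},\quad d_m=\frac{R_m}{100}.$$
Let $r$ be the largest integer with $6Tr\,e^{-n\epsilon^2/2}<1$. We may assume that $n$ is large, since (i) covers bounded $n$ after decreasing $c_0$.

Pulses number $(m-1)T+1,\dots,mT$ of a group form its *epoch* $m$. Their windows are centred at the current value of $w_j$ and have half-width $d_m$. Apply Lemma 3 with $Tr$ pulses per group and tolerance $1/(24Tr)$. The errors from ending all pulses then total at most $1/8$.

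*Step 1: a random walk for each group.* For group $a$, choose the signs $(b_j)_{j\in I_a}$ and the agents $j_1,j_2,\ldots\in I_a$ independently and uniformly. The $l$th *step* has sign $b_{j_l}\sigma_a(j_1,\dots,j_l)$ and size $d_m$, where $m$ is its epoch. Given the $b_j$ and the earlier agents, its sign has mean
$$\frac1n\sum_{j\in I_a}b_j\,\sigma_a(j_1,\dots,j_{l-1},j).$$
Call the walk *spoiled* once this mean exceeds $\epsilon$ in modulus. The $b_j$ are independent of $j_1,\dots,j_{l-1}$. By Hoeffding's inequality, the walk is therefore spoiled within $Tr$ steps with probability at most $2Tr\,e^{-n\epsilon^2/2}<1/3$.

From the step at which a walk is spoiled, replace its signs by independent fair ones. All conditional means are now at most $\epsilon$ in modulus.

*Step 2: trials.* Steps are drawn ahead of their execution as pulses. Let $Y$ be the sum of a group's *pending* steps, initially zero. In trial $m=1,\dots,r$, the group draws further steps until $Y$ leaves
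$$(-R_m+d_m,\ R_m/2)$$
or epoch $m$ is used up. It *wins* if $Y\ge R_m/2$. In that case its pending steps are released for execution and $Y$ is reset to zero. Otherwise they remain pending, and $-R_m<Y<R_m/2$.

Thus a group starts trial $m$ inside the above interval, at a value $Y_0\ge-\frac23R_m$. If $m=1$, or if it won the previous trial, then $Y_0=0$.

We bound its conditional winning probability $\pi$. During the trial $|Y|\le100d_m$. Each step of epoch $m$ therefore raises the conditional mean of $Y^2$ by at least $(1-200\epsilon)d_m^2\ge d_m^2/2$. So the expected number of such steps in the trial is at most $2\cdot10^4$. None was drawn in an earlier trial, so the epoch is used up with probability at most $1/50$.

The sizes of all available steps total at most $3Td_m$, so the expected change of $Y$ is at least $-d_m$. Hence
$$Y_0-d_m\le\mathbb E\,Y_{\rm end}\le-R_m+d_m+\tfrac32R_m\big(\pi+\tfrac1{50}\big),$$
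which gives
$$\pi\ge\frac23\Big(1+\frac{Y_0}{R_m}\Big)-\frac1{30}.\tag{5}$$

*Step 3: coupling.* If at least one group starts a trial with $Y_0=0$, then (5) yields
$$\pi_1+\pi_2+\pi_3\ge\frac23+\frac29+\frac29-\frac1{10}>1 .$$
Place consecutive arcs of lengths $\pi_1,\pi_2,\pi_3$ on a circle of length one. They cover the circle. Choose a uniform point, and let group $a$ win exactly when the point lies in its arc. Then draw that group's trial from its own law, conditioned on its own past and on this result.

At least one group wins, so the construction can be repeated in the next trial. Each group retains its marginal law. By Step 1, with positive probability no walk is spoiled. Fix such a realization. It specifies the signs in the three groups, and we set $b_j=1$ for all other agents.

*Step 4: execution.* For $m=1,\dots,r$, execute as pulses the steps released in trial $m$, one winning group after another. By Lemma 3, the pulses change $\sum_ib_iw_i$ by the corresponding steps, up to a total error of $1/8$.

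Each trial has a winner. Hence the steps executed before trial $m$ sum to at least $\sum_{l<m}R_l/2=R_m-\frac12$. A step released in trial $m$ was drawn in some trial $l\le m$, from a value $Y>-R_l+d_l$, and has size at most $d_l$. So the execution of a winner's steps never lowers $\sum_ib_iw_i$ by more than $R_m$, even within a pulse, apart from the error already counted.

With $\delta=1/8$, we therefore have at all times
$$E\ge\tfrac78+\big(R_m-\tfrac12\big)-R_m-\tfrac18>\delta .$$
At the end $E\ge R_{r+1}$. Lemma 2 gives $\gamma\ge\frac12(3/2)^r$, and $r$ grows exponentially with $n$. ∎

**Remark 4.** The threshold can be seen in Step 3. With $q$ exactly fair walks and growth factor $1+t$ per trial, the same computation gives the total winning probability $(1+qt)/(1+t)^2$. This exceeds one for some $t>0$ exactly when $q\ge3$. The constant $c_0$ obtained above is very small, so (ii) is an asymptotic statement.

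The two theorems give the classification announced in the introduction.

**Corollary 1.** *Let $\mathcal G$ consist of control centres of sizes $n_1\ge n_2\ge\cdots$, and let $n_*=n_3+n_4+\cdots$. There are absolute constants $c,C>0$ such that*
$$\max\{N,\,2^{cn_*}\}\le\log_2\gamma^*(\mathcal G)\le CN^62^{n_*}.$$
*For a single centre, $\gamma^*(\mathcal G)=2^N$.*

**Proof**: If $n_*>0$, merge the centres according to their indices modulo $3$. This gives three separated sets, the smallest of size $n_3+n_6+\cdots\ge n_*/3$. Apply Theorems 1 and 2 with $c=c_0/3$. ∎

We now turn to full decentralization. For an ordering $\beta^1,\dots,\beta^{|\mathcal B|}$ of $\mathcal B$, define
$$t_m=1+\sum_{l<m}\big(d(\beta^l,\beta^m)-1\big)t_l,\qquad\Gamma(\mathcal B)=\min_{\text{orderings}}\sum_mt_m .\tag{6}$$

**Theorem 3.** *For every graph $\mathcal G$ and every nonempty independent set $I$,*
$$\Gamma(\mathcal B_I)\le\gamma^*(\mathcal G,\mathcal B)\le\Gamma(\mathcal B).$$
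*In particular, $\gamma^*(\mathcal G,\mathcal B)=\Gamma(\mathcal B)$ if $\mathcal G$ has no edges.*

*Moreover, under the hypothesis of (G1) or (G2), for each $\lambda>1$ there are smooth functions $\mathcal N_i$ such that*
$$u_i=-\mathcal N_i(k_i)\xi_i,\qquad\dot k_i=y_i\xi_i,\qquad k_i(0)=0\tag{7}$$
*is $\lambda\Gamma(\mathcal B)$-safe. This law also achieves consensus with bounded states for all nonzero real $b_i$ and all initial states of the agents.*

**Proof**: *Step 1: the law (7).* Take an optimal ordering and put $S_m=t_1+\dots+t_m$. For $m>|\mathcal B|$, let $\beta^m$ cycle through $\{\pm1\}^N$ and let $t_m=mS_{m-1}$. For $s=\pm1$ define
$$A_i^s(m)=\sum_{l\le m,\ \beta_i^l=-s}t_l,\qquad\text{so that }A_i^+(m)+A_i^-(m)=S_m .$$
Choose $G_i$ smooth, even, and monotone between consecutive integers, with
$$G_i(0)=0,\qquad G_i(m)=-\lambda\beta_i^mA_i^{-\beta_i^m}(m).$$
Put $\mathcal N_i=-G_i'$. Then $w_i=G_i(k_i)$, and $sG_i\le\lambda A_i^s(m)$ on $[-m,m]$.

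Let $b=\beta^m$ with $m\le|\mathcal B|$, and let $V(x(0))\le1$. By (6),
$$\sum_iA_i^{b_i}(m)=\sum_{l<m}d(\beta^l,\beta^m)t_l=S_m-1 .$$
So $V\le1+\lambda(S_m-1)\le\lambda\Gamma(\mathcal B)$ while all $|k_i|\le m$. At a first time with some $|k_i|=m$, we would have $b_iw_i=\lambda(A_i^{b_i}(m)-S_m)$, and hence $V\le1-\lambda<0$. Thus no such time exists.

For arbitrary nonzero $b_i$ and any initial state, choose $m>|\mathcal B|$ with $\beta^m=\operatorname{sign}b$. At a first time with $|k_i|=m$,
$$V\le V(x(0))+\lambda S_{m-1}\Big(\sum_j|b_j|-m|b_i|\Big),$$
which is negative if $m$ was chosen large enough.

In both cases $k$ and $x$ are bounded. The nonnegative function $\sum_ip_i\dot k_i$ from (G1) or (G2) is then integrable and uniformly continuous. It tends to zero, which gives consensus. Choosing all $a_{i0}=1$ makes (G2) available on every graph, so $\gamma^*\le\Gamma(\mathcal B)$.

*Step 2: a counting argument.* Let $\Delta>0$, $r<\Delta\Gamma(\mathcal B_I)$ and $s(1),\dots,s(r)\in\{\pm1\}^I$. We claim that some $\beta\in\mathcal B_I$ satisfies
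$$D_\beta(m):=\sum_{l\le m}\big(d(s(l),\beta)-1\big)>-\Delta\qquad(0\le m\le r).\tag{8}$$
Otherwise each $\beta$ has a first index $m_\beta$ at which (8) fails. Since $D_\beta$ decreases there, $s(m_\beta)=\beta$, so these indices are distinct. Order $\mathcal B_I$ as $\beta^1,\beta^2,\dots$ by increasing $m_\beta$. Let $\nu_p$ count the $l\le m_{\beta^p}$ with $s(l)=\beta^p$. Dropping nonnegative terms from $D_{\beta^p}(m_{\beta^p})\le-\Delta$ gives
$$\nu_p\ge\Delta+\sum_{l<p}\big(d(\beta^l,\beta^p)-1\big)\nu_l .$$
By induction, $\nu_p\ge\Delta t_p$ for the numbers (6) of this ordering. Hence $r\ge\sum_p\nu_p\ge\Delta\Gamma(\mathcal B_I)$, a contradiction.

*Step 3: the lower bound.* Fix a $\gamma$-safe protocol and a small $\delta>0$. Put
$$\epsilon=\frac{2\delta}{|I|+2},\qquad\Delta=\frac{1-3\delta}{\epsilon},\qquad r=\lceil\Delta\Gamma(\mathcal B_I)\rceil-1 .$$
Let $a_i^\pm(l)$ count the outcomes $\pm1$ among the first $l$ pulses of agent $i$. Give its $l$th pulse the window
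$$\big(-\epsilon(a_i^-(l-1)+1),\ \epsilon(a_i^+(l-1)+1)\big)$$
and tolerance $\epsilon/2$. After an outcome $s$ we have $|w_i-s\epsilon a_i^s(l)|\le\epsilon/2$, so $w_i$ lies in the next window.

Lemma 3, applied to the singletons of $I$, gives fixed sequences $\sigma_i(1),\dots,\sigma_i(r)$, from which we compute the $a_i^\pm$. Apply Step 2 with $s_i(l)=-\sigma_i(l)$, and extend the resulting $\beta$ to some $b\in\mathcal B$. Then
$$D_\beta(m)=\sum_{i\in I}a_i^{b_i}(m)-m .$$

In phase $m=1,\dots,r$, take in turn each agent with $\sigma_i(m)=b_i$, and pulse it until it has received $m$ pulses. During phase $m$, each agent $j\in I$ that is not being served satisfies $b_jw_j\ge\epsilon(a_j^{b_j}(m-1)-\frac12)$. The agent being served satisfies
$$b_iw_i\ge-\epsilon\big(a_i^{-b_i}(m-1)+\tfrac32\big)=\epsilon\big(a_i^{b_i}(m-1)-(m-1)-\tfrac32\big).$$
Summing and using (8) gives $E\ge1-2\delta+\epsilon D_\beta(m-1)>\delta$. After the last phase,
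$$E\ge1-2\delta+\epsilon\big(D_\beta(r)+r\big)>\delta+\epsilon r\ge(1-3\delta)\Gamma(\mathcal B_I).$$
Apply Lemma 2 and let $\delta\downarrow0$. ∎

**Remark 5.** The form (7) and the convergence argument come from [5]. Obtaining boundedness from agent-dependent gains that run through all sign patterns is the idea of [7, 8], and it is also used for the outside agents in Theorem 1. The new points in Theorem 3 are the amplitudes (6) and their optimality among all decentralized protocols.

**Corollary 2.** *If $\mathcal G$ has an independent set of $\alpha\ge1$ agents, then*
$$2^{2^{\alpha-1}+1}-2\le\gamma^*(\mathcal G)\le2^{2^N-1}.$$

**Proof**: Divide $\{\pm1\}^\alpha$ into two classes by the parity of the number of entries $-1$. Distinct patterns in one class are at distance at least $2$. In (6), each $t_m$ therefore exceeds the sum of the earlier ones in its class by at least one. So each class contributes at least $2^{2^{\alpha-1}}-1$.

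For the upper bound, order $\{\pm1\}^N$ by a Gray code, so that $d(\beta^l,\beta^m)\le m-l$. Then $t_m\le\hat t_m$, where $\hat t_m=1+\sum_{l<m}(m-l-1)\hat t_l$. Subtracting consecutive equations gives $\hat t_{m+1}=\sum_{l\le m}\hat t_l$. The partial sums are therefore $2^{m-1}$. ∎

## 5 Examples

The following values are computed from the results above.

**No physical coupling.** Restrict the networks to $\varphi_i=0$, as in [5]. The optimal overshoot is then $2$ on every graph. The first pulse in the proof of Theorem 2(i) uses no coupling and gives the lower bound.

For the upper bound, use (7) with all $a_{i0}=1$ and a common $G$ interpolating $G(m)=(-1)^mm\epsilon$ as in Theorem 3. Now $0\le V_i\le V_i(x_i(0))+b_iG(k_i)$ holds for each agent. Thus $|k_i|$ stays below the first $m$ with $b_iG(m)<-V_i(x_i(0))$, which gives $V_i\le2V_i(x_i(0))+2\epsilon$.

The table compares this case with the coupled ones when all signs are unknown.

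| Agents | Information | Optimal overshoot |
|---|---|---|
| uncoupled | any graph | $2$ |
| coupled | one centre | $2^N$ |
| coupled | two centres | between $2^N$ and $2^{O(N^6)}$ |
| coupled | three equal centres | $2^{2^{\Theta(N)}}$ |
| coupled | $N$ centres | $\Gamma(\{\pm1\}^N)$, between $2^{2^{N-1}}$ and $2^{2^N-1}$ |

**Small networks.** For two decentralized agents, the Gray ordering gives $t=(1,1,2,2)$. With Corollary 2, this shows $\gamma^*=6$. A ring of sixteen agents has an independent set of size eight, so its optimal overshoot is at least $2^{129}-2>10^{38}$.

**Partial knowledge.** Let $\mathcal G$ have no edges. If the directions are unknown but identical, as assumed in [3], then $t=(1,N)$ and $\gamma^*=N+1$. Suppose instead that at most one actuator is reversed. The $N$ faulty patterns are at mutual distance two and contribute $1,2,\dots,2^{N-1}$. The nominal pattern contributes $1$, so $\gamma^*=2^N$.

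## 6 Conclusions

For physically coupled passive agents, the optimal worst-case overshoot caused by unknown control directions is governed by the number of agents outside the two largest control centres. We determined its double logarithm up to constant factors for every division into centres, and its exact value for one centre and for full decentralization.

The lower bounds concern deterministic, locally bounded protocols and the whole nonlinear passive class. Randomized protocols, smaller classes such as linear agents, the best exponent for two centres, and the exact value on general graphs are not settled here.
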